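\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Sb}{\overline S}

\title{\textbf{Sharp Khintchine Constants in Every Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\eps_1,\ldots,\eps_n$ be independent random signs. We determine the best constants in the classical $L_p$--$L_2$ Khintchine inequality for every fixed $n$ and every $p>0$. They were known for $p\le p_0=1.847\ldots$ by Haagerup's theorem, and for $p\ge3$ by the work of Eaton and Komorowski. In the remaining range the nonzero coefficients of an extremizer still have equal modulus, but their number is $2$, $n-1$ or $n$, depending on $p$ and on the size and parity of $n$. For $2<p<3$, the diagonal vector is optimal in every even dimension and fails to be optimal in all large odd dimensions. The main tool is a refinement of Haagerup's inequality in terms of the sum of the fourth powers of the coefficients. We also prove the conjecture of Gao and Qian that the best dimension-free constant in the quadratic stability inequality at $p=3$ is $5\sqrt3-6\sqrt2$.
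\end{abstract}

\section{Introduction}

Let $\eps_0,\eps_1,\ldots$ be independent Rademacher variables. For $a\in\R^n$ with $\sum_ia_i^2=1$, put
\[
S=\sum_{i=1}^na_i\eps_i,\qquad q=\sum_{i=1}^na_i^4 .
\]
Then $\E S^2=1$, $\E S^4=3-2q$ and $1/n\le q\le1$. We call $a$ \emph{$k$-flat} if it has exactly $k$ nonzero coordinates, all of the same modulus. The corresponding sums and moments are
\[
S_k=\sum_{i=1}^k\eps_i,\qquad \Sb_k=\frac{S_k}{\sqrt k},\qquad
M_p(k)=\E|\Sb_k|^p=\frac1{2^kk^{p/2}}\sum_{j=0}^k\binom kj|k-2j|^p .
\]
In particular, $M_p(2)=2^{p/2-1}$. As $k\to\infty$, $M_p(k)$ tends to $\mu_p=\E|G|^p$, where $G$ is standard Gaussian.

Let $A_{p,n}$ and $B_{p,n}$ be the best constants in Khintchine's inequality \cite{Khintchine} with $n$ summands,
\[
A_{p,n}\le(\E|S|^p)^{1/p}\le B_{p,n}.
\]
Trivially $B_{p,n}=1$ for $p\le2$ and $A_{p,n}=1$ for $p\ge2$. The dimension-free problem was solved by Haagerup \cite{Haagerup}, after Szarek \cite{Szarek} had settled $p=1$. Haagerup's theorem states that
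\begin{equation}\label{eq:haagerup}
\E|S|^p\ge\min\{2^{p/2-1},\mu_p\}\quad(0<p<2),\qquad
\E|S|^p\le\mu_p\quad(p>2).
\end{equation}
For $0<p<2$ one has $\mu_p<2^{p/2-1}$ exactly when $p>p_0=1.847\ldots$. Simpler proofs were found by Nazarov and Podkorytov \cite{NP} and by Mordhorst \cite{Mordhorst}.

For $p\le p_0$ the bound \eqref{eq:haagerup} is attained by two signs, so it determines $A_{p,n}$ for all $n\ge2$. For $p\ge3$, the moment is a Schur-concave function of $(a_i^2)$ by the results of Eaton \cite{Eaton} and Komorowski \cite{Komorowski}, and hence $B_{p,n}^p=M_p(n)$. Neither argument applies for $p_0<p<3$. Brazitikos and Eskenazis \cite{BE} point out that $A_{p,n}$ is unknown for $p_0<p<2$, and Jakimiuk \cite{Jakimiuk} raises the question whether the diagonal vector remains a maximizer below $p=3$. Schur concavity is certainly lost there: $M_{5/2}(2)=1.189\ldots$ exceeds $M_{5/2}(3)=1.177\ldots$.

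Our starting point is the recent use of $q$ as the organizing parameter for higher moments. Bara\'nski, Murawski, Nayar and Oleszkiewicz \cite{BMNO} found the extremizers at fixed $q$ for $p\ge5$. Gao and Qian \cite{GQ} deduced the exact fixed-$q$ envelope and the finite-dimensional $L_p/L_4$ constant in that range. These results need the fourth derivative of $|x|^p$ to be convex. We show by different methods that $q$ also governs the problem for $p\le3$.

\subsection{Main results}

The first theorem gives all the finite-dimensional constants.

\begin{theorem}[Khintchine constants in every dimension]\label{thm:main}
Let $n\ge2$, and let $m=2\lfloor n/2\rfloor$ be the largest even integer not exceeding $n$. Then
\begin{align}
A_{p,n}^p&=\min\{M_p(2),M_p(m)\},&&0<p<2,\label{eq:A}\\
B_{p,n}^p&=\max\{M_p(m),M_p(n)\},&&p>2.\label{eq:B}
\end{align}
In each case, every extremal vector is $k$-flat for one of the two displayed indices $k$.
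\end{theorem}

The new range is $p_0<p<3$. Within it, all the alternatives occur.

\begin{corollary}[Changes of extremizer]\label{cor:phases}
\leavevmode
\begin{enumerate}
\item For $p_0<p<2$ there is an even $n_0\ge6$ such that $A_{p,n}^p=M_p(2)$ for $2\le n<n_0$, and $A_{p,n}^p=M_p(m)<M_p(2)$ for $n\ge n_0$.
\item If $2<p<3$, $n$ is odd and $(n-1)^{3-p}\ge12$, then $B_{p,n}^p=M_p(n-1)>M_p(n)$.
\item For each odd $n\ge3$, one has $B_{p,n}^p=M_p(n)>M_p(n-1)$ when $p$ is close enough to $3$.
\end{enumerate}
\end{corollary}

To state the fixed-$q$ estimate, recall the Fourier representation used in \cite{Haagerup}. For $0<p<4$, $p\ne2$,
\begin{equation}\label{eq:fourier}
\E|S|^p=\mu_p+\kappa_p\int_0^\infty\Bigl(\prod_i\cos(a_it)-e^{-t^2/2}\Bigr)\frac{\dd t}{t^{p+1}},
\qquad
\kappa_p=-\frac2\pi\Gamma(p+1)\sin\frac{\pi p}2 .
\end{equation}
The constant $\kappa_p$ has the sign of $p-2$. Haagerup's function is
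\[
F_p(s)=\mu_p+\kappa_pI_p(s),\qquad
I_p(s)=\int_0^\infty\Bigl(\Bigl|\cos\frac t{\sqrt s}\Bigr|^s-e^{-t^2/2}\Bigr)\frac{\dd t}{t^{p+1}} .
\]
It satisfies $F_p(k)=M_p(k)$ for even $k$. Haagerup compares $\E|S|^p$ with the average $\sum_ia_i^2F_p(a_i^{-2})$. We compare it with a single value of $F_p$, taken at the effective dimension $1/q$.

\begin{theorem}[Fixed-fourth-moment envelope]\label{thm:envelope}
Suppose that $q\le1/2$. Then
\[
\E|S|^p\ge F_p(1/q)\quad(3/2\le p<2),\qquad
\E|S|^p\le F_p(1/q)\quad(2<p\le3).
\]
Equality holds exactly when $a$ is $k$-flat for an even $k$.
\end{theorem}

The last result concerns stability at $p=3$. Let $C_n^{\mathrm{opt}}$ be the largest $C$ such that every unit vector $a\in\R^n$ satisfies
\begin{equation}\label{eq:stability}
\E|S|^3\le\E|\Sb_n|^3-C\sum_{i=1}^n\Bigl(a_i^2-\frac1n\Bigr)^2 .
\end{equation}
Jakimiuk \cite{Jakimiuk} conjectured that $\inf_nC_n^{\mathrm{opt}}>0$. Gao and Qian \cite{GQ} proved this with the lower bound $3(5\sqrt2-7)/16=0.013\ldots$. They also found the constant $5\sqrt3-6\sqrt2=0.174\ldots$ in dimension three, and conjectured that it is valid in all dimensions.

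\begin{theorem}[Optimal stability at the third moment]\label{thm:third}
If $n\ge3$ is odd and $m=n-1$, then
\begin{equation}\label{eq:Cn}
C_n^{\mathrm{opt}}=\frac1{2^m}\binom m{m/2}\frac{m\sqrt n}{(\sqrt m+\sqrt n)^2}.
\end{equation}
These numbers increase from $5\sqrt3-6\sqrt2$ to $1/\sqrt{8\pi}$. If $n$ is even, then $C_n^{\mathrm{opt}}\ge3/10$. Hence the best dimension-free constant in \eqref{eq:stability} is $5\sqrt3-6\sqrt2$.
\end{theorem}

\subsection{Proof architecture}

Section~\ref{sec:envelope} proves Theorem~\ref{thm:envelope}. We split the integral \eqref{eq:fourier} at a frequency determined by the two largest coefficients. At high frequencies we use Haagerup's arithmetic--geometric mean step, with an added exponential weight. Its error is paid for by a convexity gain at low frequencies. Section~\ref{sec:shape} shows that $I_p$ has no interior maximum, using distribution functions as in \cite{NP}. These two sections suffice for even $n$.

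For odd $n$ they leave the region $1/n<q<1/(n-1)$, where the sign of the characteristic function matters. Section~\ref{sec:odd} treats it by conditioning on $S_n$ and interpolating $|x|^p$ by a cubic on each slice of the cube. This reduces the problem to the vectors $(1,\ldots,1,c)$, up to an error coming from the event that $S$ and $S_n$ have opposite signs. Sections~\ref{sec:main} and~\ref{sec:third} deduce Theorems~\ref{thm:main} and~\ref{thm:third}. Two scalar calculations are placed in the appendix.

\subsection{Statement of AI use}

This paper was written by an AI system. None of the proofs relies on machine computation.

\section{A fixed-$q$ envelope below the third moment}\label{sec:envelope}

In this section and the next, $3/2\le p\le3$ and $\dd\nu(u)=u^{-p-1}\dd u$ on $(0,\infty)$. Put $\ell(v)=-\log|\cos v|$. The product formula for the cosine gives
\begin{equation}\label{eq:ell}
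\ell(v)=\sum_{k\ge1}\frac{\lambda_k}k\Bigl(\frac{4v^2}{\pi^2}\Bigr)^k
\quad(0\le v<\pi/2),\qquad
\lambda_k=\sum_{j\ge0}(2j+1)^{-2k}.
\end{equation}
Here $\lambda_k>1$, $\lambda_1=\pi^2/8$, and $\sum_k(\lambda_k-1)/k=\log(4/\pi)<1/4$.

\subsection{The size-biased coefficient}

Assume $q\le1/2$ and discard the zero coefficients. Put $s=1/q\ge2$ and $y_i=sa_i^2$, ordered so that $y_1\ge y_2\ge\cdots$. Then $\sum_iy_i=\sum_iy_i^2=s$. Choose the index $i$ with probability $y_i/s$, and let $Y=y_i$. Thus $\E Y=1$. Define
\[
\phi(u)=\prod_i\cos(u\sqrt{y_i}),\qquad \psi_y(u)=|\cos(u\sqrt y)|^{s/y},
\]
so that $|\phi|=\exp\E\log\psi_Y$. After the substitution $t=u\sqrt s$ in \eqref{eq:fourier}, the inequalities of Theorem~\ref{thm:envelope} become
\begin{equation}\label{eq:goal}
\int_0^\infty(\phi-\psi_1)\dd\nu\le0 .
\end{equation}
We use the parameters
\[
b=\max\Bigl\{1,y_2,\frac{y_1}9\Bigr\},\quad
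T=\frac\pi{2\sqrt b},\quad r=\frac s{2b},\quad
V=\E(Y-1)^2,\quad \Omega=\E\Bigl(1-\frac Yb\Bigr)_+^2 .
\]

\begin{lemma}\label{lem:parameters}
We have $1\le b\le r$, $\Omega\le r/2$ and $sV\ge2b^3\Omega$.
\end{lemma}

\begin{proof}
Since $s\ge2$ and $y_1^2+y_2^2\le s$, we have $2b^2\le s$, that is, $b\le r$. Since $y_1\ge b$, we have $\PP(Y\ge b)\ge b/s=1/(2r)$. Hence $\Omega\le1-1/(2r)\le r/2$.

The last assertion says that $b^2\Omega\le rV$, which is clear if $b=1$. If $b>1$, then $y_2=b$ or $y_1=9b$, so $\PP(Y\ge b)\ge2b/s=1/r$. Cantelli's inequality gives $\PP(Y\ge b)\le V/(V+(b-1)^2)$. Therefore
\[
b^2\Omega\le\E(b-Y)^2=V+(b-1)^2\le rV.\qedhere
\]
\end{proof}

\subsection{The gain at low frequencies}

\begin{lemma}\label{lem:low}
We have $\int_0^T(\psi_1-\phi)\dd\nu\ge\Omega T^{-p}\,\mathcal G_p(r)$, where
\[
\mathcal G_p(r)=\frac13\int_0^1w^{2-p/2}(1-w)^{3r-2}
\exp\Bigl(-\frac{rw}2-\frac{rw^3}{6(1-w)}\Bigr)\dd w .
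\]
\end{lemma}

\begin{proof}
Write $u=T\sqrt w$ with $0<w<1$, so that $4u^2/\pi^2=w/b$. We claim that
\begin{equation}\label{eq:pointwise}
\phi(u)\le\psi_1(u)e^{-\alpha},\qquad \alpha=\frac{2\Omega w^3}{3(1-w/b)} .
\end{equation}
By the choice of $b$, we have $u\sqrt{y_1}<3\pi/2$ and $u\sqrt{y_i}<\pi/2$ for $i\ge2$. If $u\sqrt{y_1}\ge\pi/2$, then $\phi(u)\le0$ and the claim holds. Otherwise \eqref{eq:ell} applies to every factor. For $y\ge0$ and $j\ge2$,
\[
y^j-1-j(y-1)=(y-1)^2\sum_{i=0}^{j-2}(j-1-i)y^i\ge(j-1)(y-1)^2 .
\]
Consequently,
\[
\log\frac{\psi_1(u)}{\phi(u)}
=s\sum_{k\ge3}\frac{\lambda_k}k\Bigl(\frac wb\Bigr)^k(\E Y^{k-1}-1)
\ge sV\sum_{k\ge3}\frac{k-2}k\Bigl(\frac wb\Bigr)^k\ge\alpha,
\]
by Lemma~\ref{lem:parameters} and $(k-2)/k\ge1/3$. This proves \eqref{eq:pointwise}.

It follows that $\psi_1-\phi\ge\psi_1\alpha e^{-\alpha/2}$. Here $\alpha/2\le rw^3/(6(1-w))$, because $\Omega\le r/2$. By \eqref{eq:ell} and the bound on $\sum_k(\lambda_k-1)/k$,
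\[
\psi_1(u)\ge(1-w/b)^{2rb}e^{-rw/2}.
\]
Since $(1-w/b)^b\ge1-w$ and $1/b\ge1/r\ge2-r$, we also have
\[
(1-w/b)^{2rb-1}\ge(1-w)^{2r-1/b}\ge(1-w)^{3r-2}.
\]
Combine these bounds and integrate against $\dd\nu=\frac12T^{-p}w^{-p/2-1}\dd w$.
\end{proof}

\subsection{The loss at high frequencies}

The first lemma concerns the part of the integral beyond the first zero of the cosine.

\begin{lemma}\label{lem:concave}
The function $L(x)=\int_{\pi/2}^\infty|\cos u|^{1/x}\dd\nu(u)$ is concave on $(0,\infty)$.
\end{lemma}

\begin{proof}
Write $u=k\pi\pm v$ with $0<v<\pi/2$, and substitute $\xi=\ell(v)$. Then
\[
L(x)=\int_0^\infty e^{-\xi/x}\rho(\xi)\dd\xi,\qquad
\rho(\ell(v))=\cot v\sum_{k\ge1}\bigl[(k\pi-v)^{-p-1}+(k\pi+v)^{-p-1}\bigr].
\]
The logarithmic derivative in $v$ of each term $(k\pi\pm v)^{-p-1}\cot v$ is at most $4/(\pi-v)-2/\sin2v$. This is negative, because $v+2\sin2v$ is at most $3$ on $[0,1]$ and decreases on $[1,\pi/2]$. Thus $\rho$ decreases to zero, and it is a positive mixture of indicators of intervals $[0,\tau]$. Each such indicator contributes the concave function $x(1-e^{-\tau/x})$.
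\end{proof}

\begin{lemma}\label{lem:high}
We have
\[
\int_T^\infty(|\phi|-\psi_1)\dd\nu\le\Omega T^{-p}\,\mathcal L_p(r),\qquad
\mathcal L_p(r)=\frac{e^{p/2-\pi^2r/4}}{p+\pi^2r/2}.
\]
\end{lemma}

\begin{proof}
Since $\E Y=1$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
|\phi|=\exp\E\log\bigl(e^{p(1-Y)/2}\psi_Y\bigr)\le\E\bigl[e^{p(1-Y)/2}\psi_Y\bigr].
\end{equation}
Let $J(y)=\int_T^{\pi/(2\sqrt y)}\psi_y\dd\nu$ for $y<b$, and $J(y)=0$ for $y\ge b$. By scaling,
\[
\int_T^\infty\psi_y\dd\nu\le y^{p/2}L(y/s)+J(y).
\]
Since $ye^{1-y}\le1$ and $T\le\pi/2$, Lemma~\ref{lem:concave} yields
\[
\E\bigl[e^{p(1-Y)/2}Y^{p/2}L(Y/s)\bigr]\le\E L(Y/s)\le L(1/s)\le\int_T^\infty\psi_1\dd\nu .
\]
In view of \eqref{eq:amgm}, it remains to prove that
\begin{equation}\label{eq:J}
e^{p(1-y)/2}J(y)\le T^{-p}\mathcal L_p(r)(1-z)^2,\qquad z=y/b\in(0,1).
\end{equation}

Write $u=Te^{h/2}$ with $0\le h<\log(1/z)$. We use \eqref{eq:ell}, the bound $e^{kh}\ge1+kh$, and $2/k\ge1/(k-1)$ for $k\ge2$. They give
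\[
-\log\psi_y(u)=2r\sum_{k\ge1}\frac{\lambda_k}kz^{k-1}e^{kh}
\ge\frac{\pi^2r}4-\log(1-z)+2rh\Bigl(\frac{\pi^2}8+\frac z{1-z}\Bigr).
\]
Put $\gamma=p+\pi^2r/2$. Integration against $\dd\nu=\frac12T^{-p}e^{-ph/2}\dd h$ yields
\[
J(y)\le T^{-p}e^{-\pi^2r/4}\frac{(1-z)^2}{\gamma(1-z)+4rz}.
\]
Now $4re^{p/2}\ge4r+2rp\ge\gamma$. Hence the denominator is at least
\[
\gamma(1-z+ze^{-p/2})\ge\gamma e^{-pz/2}\ge\gamma e^{-py/2},
\]
and \eqref{eq:J} follows.
\end{proof}

The gain and the loss carry the same factor $\Omega T^{-p}$, so only a scalar comparison remains. It is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
For $3/2\le p\le3$ and $r\ge1$, one has $\mathcal G_p(r)>\mathcal L_p(r)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Lemmas~\ref{lem:low}, \ref{lem:high} and~\ref{lem:scalar} give \eqref{eq:goal}, with strict inequality if $\Omega>0$. If $\Omega=0$, then $Y\ge b\ge1=\E Y$, so $Y\equiv1$. In that case $a$ is $s$-flat and $\phi=\cos^s$. Equality in \eqref{eq:goal} then holds exactly when $s$ is even.
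\end{proof}

\section{The shape of Haagerup's function}\label{sec:shape}

The dimension-free theorem only requires a comparison of $I_p(s)$ with its values at $2$ and at infinity. In fixed dimension we need such a comparison on finite intervals.

\begin{proposition}\label{prop:shape}
If $0<s_1<s<s_2$, then $I_p(s)<\max\{I_p(s_1),I_p(s_2)\}$.
\end{proposition}

For $0<v<\pi/2$, the set $\{\ell>\ell(v)\}$ is the union of the intervals $(k\pi+v,(k+1)\pi-v)$, $k\ge0$. Its $\nu$-measure is $(1-B)/(pv^p)$, where
\begin{equation}\label{eq:Bdef}
B=v^p\sum_{k\ge1}\bigl[(k\pi-v)^{-p}-(k\pi+v)^{-p}\bigr].
\end{equation}
Consider the ratio of distribution functions
\begin{equation}\label{eq:Hdef}
H(\xi)=\frac{\nu\{u:\ell(u)>\xi\}}{\nu\{u:u^2/2>\xi\}}
=\Bigl(\frac{2\ell(v)}{v^2}\Bigr)^{p/2}(1-B),\qquad \xi=\ell(v).
\end{equation}
The following lemma is proved in Appendix~\ref{app:unimodal}.

\begin{lemma}\label{lem:unimodal}
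The derivative $H'$ is bounded. There is $\xi_0>0$ such that $H'>0$ on $(0,\xi_0)$ and $H'<0$ on $(\xi_0,\infty)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
We have $I_p(s)=s^{-p/2}\int(e^{-s\ell(u)}-e^{-su^2/2})\dd\nu(u)$, and
\[
e^{-s\ell(u)}-e^{-su^2/2}
=s\int_0^\infty e^{-s\xi}\bigl(\mathbf 1_{\{u^2/2>\xi\}}-\mathbf 1_{\{\ell(u)>\xi\}}\bigr)\dd\xi .
\]
For fixed $u$ the integrand has constant sign, and the left-hand side is $\nu$-integrable. Fubini's theorem therefore gives
\[
I_p(s)=\frac1p\int_0^\infty e^{-z}(2z)^{-p/2}\bigl(1-H(z/s)\bigr)\dd z .
\]
Since $H'$ is bounded and $p<4$, we may differentiate under the integral. We obtain
\[
p(2s)^{p/2}e^{s\xi_0}I_p'(s)=\int_0^\infty e^{s(\xi_0-\xi)}\xi^{1-p/2}H'(\xi)\dd\xi .
\]
The right-hand side is strictly increasing in $s$, because $(\xi_0-\xi)H'(\xi)>0$ for $\xi\ne\xi_0$. Thus $I_p'$ has at most one zero, and can change sign only from negative to positive.
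\end{proof}

\section{The nearly flat region in odd dimension}\label{sec:odd}

For $1<p\le3$, $p\ne2$, put
\[
\Phi(x)=\frac{|x|^p}{p-2}.
\]
Both extremal problems ask for the maximum of $\E\Phi(S)$. On $(0,\infty)$,
\begin{equation}\label{eq:signs}
\Phi'''(x)=p(p-1)x^{p-3},\qquad (-1)^{j-1}\Phi^{(j)}(x)\ge0\quad(j\ge3).
\end{equation}
Throughout this section $m\ge2$ is even and $n=m+1$. Set
\[
K=\max\{\E\Phi(\Sb_m),\E\Phi(\Sb_n)\},\qquad P_m=\PP(S_m=0).
\]
Since $P_{m+2}/P_m=(m+1)/(m+2)$, the sequence $P_m\sqrt m$ is increasing. It starts at $1/\sqrt2$ and tends to $\sqrt{2/\pi}$.

\begin{proposition}\label{prop:odd}
If $a\in\R^n$ is a unit vector with $1/n<q<1/m$, then $\E\Phi(S)<K$.
\end{proposition}

\subsection{Comparison with one short coefficient}\label{sec:coordinates}

Fix such a vector, and assume $a_i\ge0$. H\"older's inequality gives $m<1/q\le(\sum_ia_i)^2$. Also $(\sum_ia_i)^2<n$, since $a$ is not $n$-flat. Hence there is $c\in(0,1)$ with $\sum_ia_i=(m+c)/\sqrt{m+c^2}$. In other words, $\sqrt{m+c^2}\,a$ has the same $\ell_1$ and $\ell_2$ norms as $(1,\ldots,1,c)$. Write
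\[
\eta=1-c,\qquad \sqrt{m+c^2}\,a_i=1-\eta\omega_i,\qquad \sigma_j=\sum_i\omega_i^j .
\]
Then $\sigma_1=\sigma_2=1$. We measure the distance from the one-parameter family by
\[
\delta=1-\sigma_3=\sum_i\omega_i^2(1-\omega_i)\in[0,2].
\]
By the Cauchy--Schwarz inequality, $\sigma_3^2\le\sigma_4\le1$, so that
\begin{equation}\label{eq:sigma4}
0\le1-\sigma_4\le2\delta-\delta^2 .
\end{equation}
Expanding the fourth powers gives
\begin{equation}\label{eq:qformula}
(m+c^2)^2q=m+c^4+4\eta^3\delta-\eta^4(1-\sigma_4).
\end{equation}
Together with $q<1/m$ and \eqref{eq:sigma4}, this yields $(1-c^2+\eta^2\delta)^2\le1+c^4/m$. Hence
\begin{equation}\label{eq:constraint}
\eta^2\delta\le c^2\Bigl(1+\frac{c^2}{2m}\Bigr).
\end{equation}
Finally, put
\[
Z=\sum_i\omega_i\eps_i,\qquad X=\sqrt{m+c^2}\,S=S_n-\eta Z,\qquad
\Psi(w)=\E\Phi(S_m+\sqrt w\,\eps_n).
\]
For odd $k\in[1,n]$, let $\E_k$ denote expectation conditioned on $S_n=k$, and let
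\[
\beta_k=\frac{k(n^2-k^2)}{n(n-1)(n-2)} .
\]
The next lemma applies the classical Chebyshev--Markov interpolation argument on each slice.

\begin{lemma}[Cubic interpolation]\label{lem:slices}
There are numbers $\tau_k$ with $\frac16\Phi'''(k)\le\tau_k\le1$ such that
\begin{equation}\label{eq:slices}
\E\Phi(X)\le\Psi(c^2)-4\sum_{k>0}\tau_k\PP(S_n=k)\bigl[\beta_k\eta^3\delta-\E_k(\eta Z-k)_+^3\bigr].
\end{equation}
Consequently,
\begin{equation}\label{eq:reduction}
\E\Phi(X)\le\Psi(c^2)-\mathcal T\eta^3\delta+\mathcal E,
\end{equation}
where
\[
\mathcal T=\frac{p(p-1)}{3(m-1)}\E|S_{m-1}|^{p-2},\qquad
\mathcal E=4\sum_{k>0}\PP(S_n=k)\,\E_k(\eta Z-k)_+^3 .
\]
\end{lemma}

\begin{proof}
By exchangeability and $\sigma_1=\sigma_2=1$, we have $\E_kZ=\E_k\eps_n=k/n$ and $\E_kZ^2=1$. Next,
\[
Z^3=\sum_i(3\omega_i-2\omega_i^3)\eps_i+6\sum_{i<j<l}\omega_i\omega_j\omega_l\,\eps_i\eps_j\eps_l .
\]
The linear coefficients sum to $1+2\delta$, and the cubic ones to $-2\delta$. Expanding $S_n^3$ in the same way gives $\E_k\eps_1\eps_2\eps_3=k/n-\beta_k$. Therefore
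\begin{equation}\label{eq:thirdslice}
\E_kZ^3=\E_k\eps_n^3+2\beta_k\delta .
\end{equation}

Let $Q_k$ be the cubic polynomial that agrees with $\Phi$ to first order at the two positive points $k\pm\eta$. Its leading coefficient is
\[
\tau_k=\frac18\int_{-1}^1(1-t^2)\Phi'''(k+\eta t)\dd t .
\]
The function $\Phi'''$ is convex and nonincreasing. Hence $\tau_k\ge\frac16\Phi'''(k)$, and $\tau_k$ is at most the value of the same integral at $k=\eta=1$, which is $2^{p-3}\le1$.

For $x>0$, in the notation of divided differences,
\[
Q_k(x)-\Phi(x)=\bigl(-\Phi[k-\eta,k-\eta,k+\eta,k+\eta,x]\bigr)\cdot\bigl((x-k)^2-\eta^2\bigr)^2 .
\]
By \eqref{eq:signs}, both factors are nonnegative, and both are nonincreasing on $(0,k-\eta)$. Thus $\Phi\le Q_k$ on $[0,\infty)$ and $Q_k'(0)\le\Phi'(0)=0$. For $x>0$ it follows that
\[
\Phi(-x)\le Q_k(x)=Q_k(-x)+2Q_k'(0)x+2\tau_kx^3\le Q_k(-x)+2\tau_kx^3 .
\]
So $\Phi(x)\le Q_k(x)+2\tau_k(-x)_+^3$ on the whole line.

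On $\{S_n=k\}$, the variable $S_m+c\eps_n=k-\eta\eps_n$ takes only the values $k\pm\eta$. Its first two conditional moments agree with those of $X$. By \eqref{eq:thirdslice},
\[
\E_k\Phi(X)\le\E_k\Phi(S_m+c\eps_n)-2\tau_k\beta_k\eta^3\delta+2\tau_k\E_k(\eta Z-k)_+^3 .
\]
Summing over $k>0$ and using symmetry gives \eqref{eq:slices}. To obtain \eqref{eq:reduction}, use the two bounds on $\tau_k$ and the identity $\beta_k\PP(S_n=k)=k\,\PP(S_{m-1}=k)/(m-1)$.
\end{proof}

\subsection{The one-parameter family}

Separating the event $S_m=0$, we have, for $0\le w<4$,
\begin{equation}\label{eq:series}
\Psi(w)=P_m\frac{w^{p/2}}{p-2}+\sum_{j\ge0}g_jw^j,\qquad
g_j=\frac2{(2j)!}\sum_{l\ge1}\PP(S_m=2l)\,\Phi^{(2j)}(2l).
\end{equation}
By \eqref{eq:signs}, $g_j\le0$ for $j\ge2$. Exchangeability and homogeneity give
\begin{equation}\label{eq:euler}
\Psi'(1)=\frac1{2n}\E\bigl[S_n\Phi'(S_n)\bigr]=\frac p{2n}\Psi(1).
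\end{equation}
We compare the two endpoints of the family through
\[
d=\Bigl(1-\frac p{2n}\Bigr)n^{p/2}\bigl(\E\Phi(\Sb_m)-\E\Phi(\Sb_n)\bigr).
\]

\begin{lemma}[Parity gap]\label{lem:parity}
We have
\begin{equation}\label{eq:parity}
d\ge\Bigl(\frac12-\frac{p(p-1)}{24}\Bigr)P_m-\frac p8M_p(m)\,m^{p/2-2}.
\end{equation}
In particular, $d>0$ if $p<2$. If $m\ge4$, then $2d+\mathcal T\ge P_m/2$ for every $p$ under consideration.
\end{lemma}

\begin{proof}
Let $\Lambda h=h'(1)-h(1)+h(0)=\int_0^1wh''(w)\dd w$, and put $h_0(w)=\E\Phi(\Sb_m)(m+w)^{p/2}$. Since $h_0(0)=\Psi(0)$, \eqref{eq:euler} shows that $d=\Lambda\Psi-\Lambda h_0$. Here
\[
\Lambda h_0\le\frac p8M_p(m)\,m^{p/2-2},\qquad
\Lambda\Psi=\frac{P_m}2+\sum_{j\ge2}(j-1)g_j .
\]
For $j\ge2$ we have $(j-1)/(2j)!\le1/(24(2j-3)!)$. Also $\PP(S_m=2l)\le P_m$. Taylor expansion of $\Phi'''$ at $2l$ therefore gives
\[
\sum_{j\ge2}(j-1)|g_j|\le\frac{P_m}{24}\sum_{l\ge1}\bigl(\Phi'''(2l-1)-\Phi'''(2l+1)\bigr)
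\le\frac{p(p-1)}{24}P_m .
\]
This proves \eqref{eq:parity}.

If $p<2$, then $M_p(m)\le1$, so $d\ge\frac5{12}P_m-\frac1{4m}$. This is positive because $mP_m\ge1$. For $m\ge4$ it is at least $P_m/4$, because then $mP_m\ge3/2$.

If $p>2$, let $U$ be uniform on $[-1,1]$ and independent of the signs. The identity of \cite[Lemma~4]{BMNO}, followed by Jensen's inequality, gives
\[
\E|S_m|^p=m(p-1)\E|S_{m-1}+U|^{p-2}\le m(p-1)\E|S_{m-1}|^{p-2}.
\]
Here we used $|S_{m-1}|\ge1$ and the concavity of $x^{p-2}$ on $[0,\infty)$. Thus \eqref{eq:parity} yields $d\ge\frac14P_m-\frac38\mathcal T$.
\end{proof}

\begin{lemma}[Interior deficit]\label{lem:deficit}
For $0<c<1$,
\begin{equation}\label{eq:deficit}
K(m+c^2)^{p/2}-\Psi(c^2)\ge d_+c^2(2-c^2)
+\frac{P_m}2c^2\eta^2\Bigl(1-\frac{4(1+c)^2}{15P_mm^{3/2}}\Bigr)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $D(w)=K(m+w)^{p/2}-\Psi(w)$. Then $D(0)\ge0$, $D'(1)=\frac p{2n}D(1)\ge0$ and $D(1)-D'(1)=d_+$. Take $w=c^2$, and let
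\[
\mathcal Rh=h(w)-h(0)(1-w)^2-h(1)w(2-w)+h'(1)w(1-w)
\]
be the error of quadratic interpolation at the nodes $0,1,1$. Then $D(w)\ge d_+w(2-w)+\mathcal RD$. If $h\in C^3[0,1]$, then $\mathcal Rh=\frac16h'''(\xi)w(1-w)^2$ for some $\xi\in[0,1]$.

We estimate $\mathcal RD$ using \eqref{eq:series}. The power series contributes a nonnegative amount. The fractional power contributes
\[
-\frac{P_m}{p-2}\mathcal R(w^{p/2})
=P_mc^2\Bigl(\int_c^1t^{p-3}\dd t-\frac{1-c^2}2\Bigr)\ge\frac{P_m}2c^2\eta^2 .
\]
Finally, $0<(p-2)K\le\mu_3<8/5$ by \eqref{eq:haagerup}, and $p(4-p)\le4$. So the third derivative of $K(m+w)^{p/2}$ is at least $-\frac45m^{-3/2}$. This term contributes at least $-\frac2{15}m^{-3/2}c^2\eta^2(1+c)^2$, which proves the first inequality. The second follows from $P_mm^{3/2}\ge\sqrt2>16/15$.
\end{proof}

\subsection{The sign-change error}

To estimate $\mathcal E$, we transfer an $L_2$ bound from the cube to its middle slice. The proof is an instance of the standard decomposition of functions on a slice under the symmetric group; see \cite{FM}.

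\begin{lemma}\label{lem:L2}
Let $m\ge6$ be even, and let $f$ be an odd polynomial of degree at most three in $\eps_1,\ldots,\eps_{m+2}$. Then
\[
\E\bigl[f^2\mathbf 1_{\{S_{m+2}=0\}}\bigr]\le\tfrac85P_m\,\E f^2 .
\]
\end{lemma}

\begin{proof}
The maximizers of $\E[f^2\mathbf 1_{\{S_{m+2}=0\}}]/\E f^2$, together with zero, form a linear space invariant under permutations. Choose the largest $j\ge0$ for which some maximizer $f$ changes sign under each of the transpositions $(1,2),\ldots,(2j-1,2j)$. This $f$ is symmetric in the remaining variables, since otherwise we could antisymmetrize it once more. Hence
\[
f=g(R)\prod_{i=1}^j(\eps_{2i-1}-\eps_{2i}),\qquad R=\sum_{i>2j}\eps_i,
\]
where $g$ is a polynomial of degree at most $3-j$. The quotient equals $\PP(R=0)g(0)^2/\E g(R)^2$.

If $j=0$ or $j=2$, then $g$ is odd and the quotient vanishes. If $j=1$, then $g(R)$ is a combination of the orthogonal functions $1$ and $R^2-m$, whose squared norms are $1$ and $2m(m-1)$. By Cauchy--Schwarz, the quotient is at most $P_m\bigl(1+\frac m{2(m-1)}\bigr)$. If $j=3$, it equals $P_{m-4}=P_m\frac{m(m-2)}{(m-1)(m-3)}$. Both bounds are at most $\frac85P_m$.
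\end{proof}

\begin{lemma}\label{lem:error}
If $m\le4$, every bracket in \eqref{eq:slices} is nonnegative. If $m\ge6$, then
\begin{equation}\label{eq:error}
\mathcal E\le\tfrac{24}{25}P_m\eta^4\delta\,(\eta^2+4c^2).
\end{equation}
In all cases, $\mathcal E\le P_m\eta^3\delta$.
\end{lemma}

\begin{proof}
\emph{The case $m=2$.} By Heron's formula, $q<1/2$ means that $a_1,a_2,a_3$ satisfy the triangle inequalities. So $X\ge0$ whenever $S_3>0$, and $\mathcal E=0$.

For $m\ge4$, only the slices with $k\le n-4$ contribute to $\mathcal E$. Indeed, $Z=1$ when $k=n$, and $Z=1-2\omega_i\le3\le k$ for some $i$ when $k=n-2$.

\emph{The case $m=4$.} Only $k=1$ remains. On that slice, $Z=1+x$ with $x=-2(\omega_i+\omega_j)$, where $i,j$ are the positions of the minus signs. Suppose $x>0$. The squares of the negative $\omega_l$ sum to at most $\delta$, so $x\le2\sqrt{2\delta}$. By \eqref{eq:constraint}, $\eta x\le3c$. Thus $\eta Z-1=\eta x-c\le\frac23\eta x$. Since $8x^3\le x^2(2+x)^2$, we get
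\[
(\eta Z-1)_+^3\le\frac{\eta^3}{27}(Z^2-1)^2 .
\]
This bound is trivial when $x\le0$. The Walsh coefficients of $Z^4$ of degrees $0$, $2$ and $4$ sum to $3-2\sigma_4$, $8(\sigma_4-\sigma_3)$ and $8\sigma_3-6\sigma_4-2$, respectively. Also $\E_1\eps_1\eps_2=-1/5$ and $\E_1\eps_1\eps_2\eps_3\eps_4=1/5$. By \eqref{eq:sigma4},
\[
\E_1(Z^2-1)^2=\frac{8+16\sigma_3-24\sigma_4}5\le\frac{32}5\delta .
\]
Hence $\E_1(\eta Z-1)_+^3\le\frac{32}{135}\eta^3\delta$, while $\beta_1=\frac25$. Moreover, $\mathcal E\le\frac8{27}\eta^3\delta\le P_4\eta^3\delta$.

\emph{The case $m\ge6$.} We first pass from slice $k$ to slice $1$. Start from a uniform point $\eps$ of $\{S_n=k\}$, and reverse $(k-1)/2$ of its plus signs, chosen at random. The result is uniform on $\{S_n=1\}$. If $Z'$ is the new value of $Z$, then
\[
\E[Z'+1\mid\eps]=\theta_k(Z+1),\qquad \theta_k=\frac{n+1}{n+k}.
\]
Since $\eta\le1$, we get $\theta_k(\eta Z-k)\le\E[\eta Z'\mid\eps]-t_k$, where $t_k=(nk+1)/(n+k)\ge1$. By Jensen's inequality,
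\begin{equation}\label{eq:toslice1}
\E_k(\eta Z-k)_+^3\le\theta_k^{-3}\,\E_1(\eta Z-t_k)_+^3 .
\end{equation}

Next we claim that, for $y>t\ge1$ and $0\le\eta\le1$,
\begin{equation}\label{eq:sextic}
64t^3(y-t)^3\le(y-\eta)^2(y+\eta)^4 .
\end{equation}
The right-hand side is log-concave in $\eta$, so it suffices to check the endpoints. For $\eta=0$, use $4t(y-t)\le y^2$. For $\eta=1$ and $y\ge2$, use in addition $(y-1)(y+1)^2\ge y^3$. For $\eta=1$ and $y\le2$, use $t(y-t)\le y-1$ and $64(y-1)\le16y^2\le(y+1)^4$.

Put $f=(Z^2-1)(Z-\eps_0)$. By symmetry,
\[
\PP(S_n=1)\,\E_1\bigl[(Z-1)^2(Z+1)^4\bigr]=\E\bigl[f^2\mathbf 1_{\{\eps_0+S_n=0\}}\bigr].
\]
Combining \eqref{eq:toslice1}, \eqref{eq:sextic} with $y=\eta Z$, and Lemma~\ref{lem:L2}, we obtain
\begin{equation}\label{eq:Ebound}
\mathcal E\le\frac{\eta^6}{10}P_m\,\E f^2\sum_{1\le k\le n-4}\frac{\rho_k}{t_k^3},\qquad
\rho_k=\frac{\PP(S_n=k)}{\theta_k^3\,\PP(S_n=1)},
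\end{equation}
where the sum runs over odd $k$.

We have $\rho_1=t_1=1$, and $\rho_{k+2}/\rho_k=(1-kx)(1+x)^2$ with $x=2/(n+k)$. This ratio is at most $32/27$ for $k=1$, and at most $1$ for $k\ge3$. For $3\le k\le n-4$,
\[
t_k\ge\frac{k^2+4k+1}{2k+4}\ge\frac k2+\frac7{10}.
\]
By convexity of $t^{-3}$, the sum in \eqref{eq:Ebound} is therefore at most
\[
1+\frac{32}{27}\Bigl(2.2^{-3}+\int_{2.7}^\infty t^{-3}\dd t\Bigr)<\frac65 .
\]

Let $e_j$ be the elementary symmetric functions of the numbers $\omega_i^2$. Then $e_1=1$ and $2e_2=1-\sigma_4$, and Newton's inequality gives $e_3\le\frac23e_2^2$. Using \eqref{eq:sigma4} and $\delta\le2$, we find
\[
\E f^2=\E Z^6-\E Z^4=12-28\sigma_4+16\sigma_6=8e_2+48e_3
\le8e_2(1+4e_2)\le4\delta(2+7\delta).
\]
Thus $\mathcal E\le\frac{12}{25}P_m\eta^6\delta(2+7\delta)$. By \eqref{eq:constraint}, $7\eta^2\delta\le8c^2$, and \eqref{eq:error} follows. The last assertion of the lemma holds because $\eta(\eta^2+4c^2)=1-c(3-7c+5c^2)\le1$.
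\end{proof}

\subsection{Proof of the odd-dimensional estimate}

\begin{proof}[Proof of Proposition~\ref{prop:odd}]
We must show that
\[
\mathcal D=K(m+c^2)^{p/2}-\E\Phi(X)
\]
is positive. If $m\le4$ or $\delta=0$, Lemmas~\ref{lem:slices} and~\ref{lem:error} give $\E\Phi(X)\le\Psi(c^2)$, and Lemma~\ref{lem:deficit} applies.

Let $m\ge6$ and $\delta>0$. Then $4/(15P_mm^{3/2})\le4/(15P_66^{3/2})<1/17$. Also $2-c^2=2\eta+c(1+\eta)\ge2\eta(1+c^2/12)$. Hence \eqref{eq:constraint} gives
\[
c^2(2-c^2)\ge2\eta^3\delta,\qquad c^2\ge\eta^2\delta\Bigl(1-\frac{c^2}{12}\Bigr).
\]
By \eqref{eq:reduction}, \eqref{eq:deficit}, \eqref{eq:error} and Lemma~\ref{lem:parity},
\begin{align*}
\mathcal D
&\ge(2d+\mathcal T)\eta^3\delta
+\frac{P_m}2\eta^4\delta\Bigl(1-\frac{(1+c)^2}{17}-\frac{c^2}{12}-\frac{48}{25}(\eta^2+4c^2)\Bigr)\\
&\ge\frac{P_m}2\eta^3\delta\bigl(1-(1-c)(1-3.7c+9.8c^2)\bigr)\\
&=\frac{P_m}{20}\eta^3\delta\,c\,(47-135c+98c^2).
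\end{align*}
The last quadratic is positive, since $135^2=18225<18424=4\cdot47\cdot98$.
\end{proof}

\section{The finite-dimensional constants}\label{sec:main}

Let $1<p\le3$, $p\ne2$. The function $x^{p/2-1}/(p-2)$ is concave and strictly increasing on $(0,\infty)$. Jensen's inequality for the probability measure $S^2\dd\PP$ gives
\begin{equation}\label{eq:largeq}
\E\Phi(S)\le\frac{(3-2q)^{p/2-1}}{p-2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $3/2\le p\le3$, $p\ne2$, and let $a$ maximize $\E\Phi(S)$. If $q>1/2$, then \eqref{eq:largeq} gives $\E\Phi(S)<\E\Phi(\Sb_2)$, which is impossible.

Suppose that $1/m\le q\le1/2$. Since $\kappa_p/(p-2)>0$, Theorem~\ref{thm:envelope} and Proposition~\ref{prop:shape} give
\[
\E\Phi(S)\le\frac{F_p(1/q)}{p-2}\le\max\{\E\Phi(\Sb_2),\E\Phi(\Sb_m)\}.
\]
Equality must hold throughout, so $a$ is $2$-flat or $m$-flat. If $q<1/m$, then $n$ is odd, and Proposition~\ref{prop:odd} forces $q=1/n$. In that case $a$ is $n$-flat.

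It remains to discard one of the three candidates. For $p<2$ and odd $n$, the inequality $d>0$ of Lemma~\ref{lem:parity} excludes the $n$-flat vector. For every $p\ne2$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:four}
M_p(4)=2^{p-3}+\tfrac12>2^{p/2-1}=M_p(2).
\end{equation}
This excludes the $2$-flat vector when $p>2$ and $m\ge4$.

Now let $p<3/2$. Formula \eqref{eq:A} follows from \eqref{eq:haagerup}. Jensen's inequality for $S^2\dd\PP$, followed by \eqref{eq:haagerup}, gives
\[
\E|S|^p\ge(\E|S|^{3/2})^{4-2p}\ge2^{p/2-1}.
\]
So an extremizer at $p$ is also one at $3/2$, and has the stated form. For $p>3$, formula \eqref{eq:B} is the theorem of Eaton and Komorowski. Uniqueness follows from \cite[Theorem~2]{Jakimiuk}, which gives $\E|S|^p\le M_p(n)-C_p(q-1/n)$ with $C_p>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
For $p_0<p<2$ we have $M_p(k)\to\mu_p<M_p(2)$. Let $n_0$ be the least even integer with $M_p(n_0)<M_p(2)$. By \eqref{eq:four}, $n_0\ge6$. Proposition~\ref{prop:shape} shows that $M_p(k)\le M_p(n_0)$ for all even $k\ge n_0$. This proves the first assertion.

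For $2<p<3$, \eqref{eq:parity} and $M_p(m)<8/5$ give
\[
d\ge\frac1{4\sqrt{2m}}-\frac35m^{p/2-2},
\]
which is positive when $m^{3-p}\ge12$. This proves the second assertion. The third follows by continuity from $M_3(n)>M_3(n-1)$; see \eqref{eq:chord} below.
\end{proof}

\section{Optimal stability at the critical third moment}\label{sec:third}

Since $\sum_i(a_i^2-1/n)^2=q-1/n$, inequality \eqref{eq:stability} reads
\begin{equation}\label{eq:penalized}
\E|S|^3+Cq\le M_3(n)+\frac Cn .
\end{equation}

\begin{lemma}\label{lem:F3}
For $s\ge2$,
\[
F_3(s)=\frac4{\sqrt{\pi s}}\,\frac{\Gamma((s+1)/2)}{\Gamma(s/2)},\qquad s^2F_3'(s)>\frac3{10}.
\]
\end{lemma}

\begin{proof}
We use Haagerup's evaluation \cite{Haagerup}
\[
N(s)=\frac2\pi\int_0^\infty\frac{1-|\cos u|^s}{u^2}\dd u
=\frac{2\,\Gamma((s+1)/2)}{\sqrt\pi\,\Gamma(s/2)},\qquad s>0 .
\]
For $s>2$, two integrations by parts give
\[
s^{3/2}F_3(s)=\frac{12}\pi\int_0^\infty\frac{|\cos u|^s-1+su^2/2}{u^4}\dd u
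=s^2N(s)-s(s-1)N(s-2)=2sN(s).
\]
The formula extends to $s=2$ by continuity. The integral representation of $\Gamma'/\Gamma$ now yields
\[
s^2(\log F_3)'(s)=\frac12\int_0^\infty e^{-t}\,s\tanh\frac t{2s}\dd t .
\]
This increases with $s$ and equals $3-4\log2$ at $s=2$. Hence $F_3(s)\ge F_3(2)=\sqrt2$, and $s^2F_3'(s)\ge\sqrt2\,(3-4\log2)>3/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Let $0\le C\le3/10$ and $m=2\lfloor n/2\rfloor$. For $q\ge1/2$, \eqref{eq:largeq} gives
\[
\E|S|^3+Cq\le\sqrt{3-2q}+Cq\le F_3(2)+C/2 .
\]
For $q\le1/2$, Theorem~\ref{thm:envelope} gives $\E|S|^3\le F_3(1/q)$. By Lemma~\ref{lem:F3}, $F_3(s)+C/s$ increases on $[2,\infty)$. Therefore
\begin{equation}\label{eq:outside}
\E|S|^3+Cq\le M_3(m)+\frac Cm\qquad\text{whenever }q\ge\frac1m .
\end{equation}
This settles even $n$.

Let $n=m+1$ be odd, and let $C$ be the right-hand side of \eqref{eq:Cn}. Thus
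\[
C=P_m\sqrt m\cdot\frac{\sqrt{mn}}{(\sqrt m+\sqrt n)^2}.
\]
Both factors increase with $m$. So $C$ increases from $5\sqrt3-6\sqrt2$ to $1/\sqrt{8\pi}<3/10$, and $4C\le P_m\sqrt m$.

We have $\E|S_{m-1}|=\E|S_m|=N(m)=mP_m$ and $\E|S_m|^3=2mN(m)$. Hence, at $p=3$,
\[
\Psi(c^2)=P_m(2m^2+3mc^2+c^3),\qquad \mathcal T=\frac{2mP_m}{m-1}\ge2P_m .
\]
Taking $c=0$ and $c=1$ gives
\begin{equation}\label{eq:chord}
M_3(n)-M_3(m)=\frac{P_m}{\sqrt n}(\sqrt n-\sqrt m)^2=C\Bigl(\frac1m-\frac1n\Bigr).
\end{equation}
So the $m$-flat vector gives equality in \eqref{eq:penalized}, and $C_n^{\mathrm{opt}}\le C$. Moreover, \eqref{eq:outside} proves \eqref{eq:penalized} for $q\ge1/m$.

Suppose finally that $1/n<q<1/m$, and use the notation of Section~\ref{sec:coordinates}. Put
\[
\Theta(c)=\frac{\Psi(c^2)}{(m+c^2)^{3/2}},\qquad q_*(c)=\frac{m+c^4}{(m+c^2)^2}.
\]
By \eqref{eq:reduction}, Lemma~\ref{lem:error} and \eqref{eq:qformula},
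\[
\E|S|^3\le\Theta(c)-\frac{P_m\eta^3\delta}{(m+c^2)^{3/2}},\qquad
q\le q_*(c)+\frac{4\eta^3\delta}{(m+c^2)^2}.
\]
Since $4C\le P_m\sqrt m$, it follows that $\E|S|^3+Cq\le\Theta(c)+Cq_*(c)$. Differentiation gives
\[
(\Theta+Cq_*)'(c)=\frac{mc(1-c^2)}{(m+c^2)^3}\Bigl(\frac{3P_mc\sqrt{m+c^2}}{1+c}-4C\Bigr).
\]
The last factor increases with $c$. Hence $\Theta+Cq_*$ attains its maximum on $[0,1]$ at an endpoint. By \eqref{eq:chord}, both endpoint values equal $M_3(n)+C/n$.
\end{proof}

\section{Concluding perspective}

Two effects compete below the third moment. Spreading the coefficients lowers $q$ and moves the moment toward its Gaussian value. An even number of equal coefficients produces an atom at the origin, which moves the moment in the same extremal direction. Passing from $m$ to $m+1$ equal coefficients improves the first effect by an amount of order $m^{-2}$, and gives up an amount of order $m^{-(p+1)/2}$ in the second. These are the two terms of \eqref{eq:parity} after normalization. They have the same order exactly at $p=3$, where their balance produces the constants \eqref{eq:Cn}.

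Some questions are left open. Theorem~\ref{thm:envelope} is sharp when $1/q$ is an even integer, but we have not found the exact extremum at other values of $q$. Its range $3/2\le p\le3$ is what our estimates give, and we do not claim that it is maximal. The exact value of $C_n^{\mathrm{opt}}$ for even $n$ is also not determined here.

\appendix

\section{The scalar estimates}

\subsection{Comparison of the gain and the loss}\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $W$ have the beta density $3r(3r-1)\,w(1-w)^{3r-2}$ on $(0,1)$. Then
\[
\frac r2\E W=\frac r{3r+1}\le\frac14+\frac{r-1}{16},\qquad
\frac r6\E\frac{W^3}{1-W}=\frac{4r}{(3r-2)(3r+1)(3r+2)}\le\frac15 .
\]
Moreover,
\[
\E\log\frac1W=\sum_{j\ge0}\Bigl(\frac1{j+2}-\frac1{j+3r+1}\Bigr).
\]
This equals $5/6$ at $r=1$, and its derivative in $r$ lies between $0$ and $3\sum_{j\ge4}j^{-2}<1$. Since $p\ge3/2$,
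\[
\E\log W^{1-p/2}\ge\frac5{12}(p-2)-\frac{r-1}4 .
\]
Jensen's inequality for the exponential function now gives
\[
\frac{\mathcal G_p(r)}{\mathcal L_p(r)}\ge
\frac{p/r+\pi^2/2}{9(3r-1)}
\exp\Bigl(\frac{\pi^2r}4-\frac p{12}-\frac{77}{60}-\frac{5(r-1)}{16}\Bigr).
\]
The logarithmic derivative in $r$ of the right-hand side is at least $\frac{\pi^2}4-\frac5{16}-\frac32-\frac25>0$. So we may take $r=1$. The resulting expression increases with $p$, because $p+\pi^2/2<12$. At $p=3/2$ it exceeds
\[
\frac{6.43}{18}\,e^{1.05}>\frac{6.43\cdot2.85}{18}>1.\qedhere
\]
\end{proof}

\subsection{The ratio of distribution functions}\label{app:unimodal}

\begin{proof}[Proof of Lemma~\ref{lem:unimodal}]
We use the variable $w=4v^2/\pi^2\in(0,1)$, which increases with $\xi$, and regard $B$ as a function of $w$. Put
\[
f(w)=\frac{\ell(v)}w=\sum_{j\ge0}f_jw^j,\qquad f_j=\frac{\lambda_{j+1}}{j+1}.
\]
By \eqref{eq:Hdef},
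\begin{equation}\label{eq:logH}
(1-w)\frac{\mathrm d}{\mathrm dw}\log H=\frac p2\cdot\frac{(1-w)f'(w)}{f(w)}-R(w),\qquad
R(w)=\frac{(1-w)B'(w)}{1-B(w)} .
\end{equation}
We show that this expression is strictly decreasing.

The ratio of the $j$-th coefficients of $(1-w)f'$ and $f$ is
\[
(j+1)\frac{f_{j+1}}{f_j}-j=\frac{1-(j+1)^2(1-\lambda_{j+2}/\lambda_{j+1})}{j+2}.
\]
Here
\[
0<1-\frac{\lambda_{j+2}}{\lambda_{j+1}}<\lambda_{j+1}-1\le\frac{\lambda_1-1}{9^j}<\frac1{(j+1)^2(j+3)} .
\]
So the ratio lies strictly between $1/(j+3)$ and $1/(j+2)$, and it decreases with $j$. By the lemma of Biernacki and Krzy\.z \cite{BK}, a quotient of two power series with positive coefficients and strictly decreasing coefficient ratios is strictly decreasing. This handles the first term in \eqref{eq:logH}.

For the second term, binomial expansion of \eqref{eq:Bdef} shows that $B'(w)$ is a positive constant multiple of $w^{(p-1)/2}h(w)$, where
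\[
h(w)=\sum_{j\ge0}h_jw^j,\qquad
h_j=\frac{\Gamma(p+2j+2)\,\zeta(p+2j+1)}{4^j(2j+1)!}.
\]
With $x=2j+3$,
\[
\frac{(j+1)h_{j+1}}{h_j}
=\frac18\Bigl(x+2p-1+\frac{p(p-1)}x\Bigr)\cdot\frac{\zeta(p+2j+3)}{\zeta(p+2j+1)} .
\]
Let $\alpha=(p+2)(p+3)/24$ be the value of the first factor at $j=0$. Since $p(p-1)<9$, this factor lies in $[\alpha,\alpha+j/4]$. The second factor lies in $[2/3,1]$, because $\zeta(5/2)<3/2$. Hence $\frac23\alpha h\le h'\le\alpha h+\frac14wh'$, and so
\[
\frac23\alpha\le\frac{h'}h\le\frac43\alpha\qquad\text{on }(0,1).
\]
It follows that $g=B''/B'=(p-1)/(2w)+h'/h$ satisfies $g(w')\le2g(w)$ for $w\le w'<1$.

Put $z=2(1-w)g(w)>0$. The sum in \eqref{eq:Bdef} telescopes at $v=\pi/2$ and gives $B(1)=1$. Therefore
\[
1-B(w)=\int_w^1B'(t)\dd t\le(1-w)B'(w)\frac{e^z-1}z .
\]
Thus $R\ge z/(e^z-1)\ge1-z/2$, and
\[
(1-w)(\log R)'=R-1+\frac z2\ge0 .
\]
So $R$ is nondecreasing, and \eqref{eq:logH} is strictly decreasing.

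Since $R(0+)=0$, the expression \eqref{eq:logH} is positive near $w=0$. As $\xi\to\infty$, both $1-B$ and $\mathrm dv/\mathrm d\xi=\cot v$ are $O(e^{-\xi})$. Hence $H$ and $H'$ tend to zero. In particular \eqref{eq:logH} takes negative values, and it changes sign exactly once. Finally, $B$ is continuously differentiable in $w$ up to $w=0$, so $H'$ is bounded near $\xi=0$ as well.
\end{proof}

\end{document}
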